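\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Fid}{\mathrm{Fid}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{The Cost of Gentleness in Shadow Tomography}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

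\begin{abstract}
Sinha's dimension independent shadow tomography algorithm replaces gentleness
in trace distance by \emph{gentleness in shadows}: it barely changes expected
values on the $n$ copies that it measures. We prove lower bounds for both kinds
of gentleness, against arbitrary joint measurements. We consider $m$
measurements, an additive error $\epsilon$ below an absolute constant, and
dimension $d\geq(\epsilon^{-2}\log 2m)^2$. When $\log d\geq\epsilon^2m$, every
algorithm moves some shadow, not necessarily one of those being estimated, by
$\Omega(\log(1+m/n)/(n\epsilon^2))$ in the worst case. This is tight up to a
constant factor once $n$ exceeds a large constant times
$\max\{m,\sqrt m/\epsilon^2\}$. We also determine the sample complexity of
algorithms that must return their input to within trace distance $1/3$. It is
$\Theta(m/\epsilon^2)$ when $\log d\geq\epsilon^2m$, and
$\Theta(\log^2m\,\log d/\epsilon^4)$ when $m\geq(\epsilon^{-2}\log d)^2$.
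Earlier lower bounds grew only as $\sqrt m$ and $\sqrt{\log d}$. Ours hold even
for pure states and commuting projectors.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Suppose a statistician borrows $n$ samples from an unknown distribution in
order to estimate the probabilities of $m$ events to within $\epsilon$, and has
to give the samples back afterwards. The obligation costs nothing, since
reading a sample does not change it. The usual $O(\log m/\epsilon^2)$ samples
are enough.

The quantum version of the estimation problem is \emph{shadow tomography}
\cite{Aar18}. We get $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ and
a list of POVM elements $M_1,\dots,M_m$. With probability at least $2/3$, we
must estimate all the \emph{shadows} $\E_\rho[M_j]=\Tr[M_j\rho]$ to within
$\epsilon$. Now the copies come back in some state $\sigma$ (averaged over the
outcomes) that differs from $\rho^{\otimes n}$. This leads to the following
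question:
\begin{center}
\textit{How much must $n$ copies of a state be damaged in order to estimate
$m$ of its shadows?}
\end{center}

Many shadow tomography algorithms rest on a bound for this damage, because they
measure the same copies repeatedly. Aaronson and Rothblum \cite{AR19} related
gentle measurements to differential privacy. At constant error, they used
$\tilde O(\log^2m\log^2d)$ copies and kept their joint state close to
$\rho^{\otimes n}$ in trace distance. They also proved lower bounds for gentle
algorithms. These are inherited from differential privacy \cite{BUV14}, and
grow only as $\sqrt m$ or $\sqrt{\log d}$. B\u{a}descu and O'Donnell
\cite{BO21} reduced the number of copies to
$\tilde O(\log^2m\log d/\epsilon^4)$, with an algorithm that discards copies as
it goes.

Sinha \cite{Sin25} then removed the dimension altogether, using
$O(\sqrt m\log m/\epsilon^2)$ copies. The algorithm makes a noisy measurement
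of each sample mean in turn. The joint state ends up far from
$\rho^{\otimes n}$, but the expected value of any fixed POVM element on a
single copy hardly moves. Sinha called this \emph{gentleness in shadows}.
Taking expectations in the deviation bound of \cite[Section 3]{Sin25} shows
that each shadow moves by $O(m\log m/(n\epsilon)^2)$.

Next, Chen, O'Donnell, Pelecanos and Wright \cite{COPW26} obtained
$O(\sqrt m/\epsilon^2)$ and $\tilde O(\log m\sqrt{\log d}/\epsilon^3)$ copies,
even for adaptively chosen measurements. Finally, for a list known in advance,
$O(\log^2m/\epsilon^2)$ copies are now known to suffice \cite{JHL26,GPSTW26},
and $O(\log^5m/\epsilon^2)$ suffice in polynomial time \cite{Li26}. These last
results do not ask for the copies to be returned.

So, was it necessary to give up gentleness in trace distance? And could some
other measurement be gentler in shadows than Sinha's? We show that giving it up
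was necessary, and that for $n\geq m$ no dimension independent algorithm is
gentler in shadows by more than a logarithmic factor.

Call an algorithm \emph{$\alpha$-gentle in shadows} if, for every $\rho$ and
every POVM element $M$, the expected value of $M$ on a uniformly random
returned copy is within $\alpha$ of $\E_\rho[M]$. Call it
\emph{$\gamma$-gentle in fidelity} if $\sigma$ always has fidelity at least
$1-\gamma$ with $\rho^{\otimes n}$. With logarithms to base 2, define
\begin{equation}\label{eq-params}
R\eqdef\min\left\{m,\frac{\log d}{\epsilon^2}\right\},\qquad
\ell\eqdef\log\frac{2m}{R},\qquad
\Gamma\eqdef\frac{R\,\ell^2}{\epsilon^2}.
\end{equation}
If $\log d\geq\epsilon^2m$, then $R\ell=m$ and $\Gamma=m/\epsilon^2$. This is
the case that a dimension independent algorithm must handle. If
$m\geq(\epsilon^{-2}\log d)^2$, then
$\Gamma=\Theta(\log^2m\log d/\epsilon^4)$. Throughout, $\epsilon_0$ is a small
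absolute constant and $C$ is a large one.

\begin{theorem}\label{thm-shadows}
Let $\epsilon\leq\epsilon_0$ and $d\geq(\epsilon^{-2}\log2m)^2$. For every $n$
there is a list of $m$ commuting projectors on $\mathbb C^d$ for which any
shadow tomography algorithm that uses $n$ copies and is $\alpha$-gentle in
shadows satisfies the following:
\begin{itemize}
\item If $n\geq R\ell$, then $\alpha=\Omega\left(\frac{\Gamma}{n^2}\right)$.
\item If $n<R\ell$, then
$\alpha=\Omega\left(\frac{\log(2m/n)}{n\epsilon^2}\right)$.
\end{itemize}
Conversely, for every list of $m$ POVM elements,
$\alpha=O(\Gamma/n^2)$ is achievable if $n\geq C\sqrt\Gamma/\epsilon$, and
$\alpha=O(\log^2(2m)/(n\epsilon^2))$ is achievable if
$n\geq C\log^2(2m)/\epsilon^2$.
\end{theorem}

The second upper bound comes from destroying a few copies and leaving the rest
alone. In large dimension there is therefore a crossover near $n=m$. Below it,
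no joint measurement beats sacrificing copies by more than logarithmic factors.
Above it, no joint measurement beats $m$ separate noisy estimations, provided
there are enough copies for these to be accurate. In Appendix
\ref{sec-constant} we find the leading constant. In a limit of small error,
small failure probability and many copies, the best dimension independent value
of $\alpha$ is $(1+o(1))\frac{\pi^2}{16}\cdot\frac{m}{n^2\epsilon^2}$.

For gentleness of the joint state, the upper and lower bounds match without any
restriction on $n$.

\begin{theorem}\label{thm-fidelity}
Let $\epsilon\leq\epsilon_0$, $d\geq(\epsilon^{-2}\log2m)^2$ and
$0<\gamma\leq1/3$. The worst-case sample complexity of shadow tomography that
is $\gamma$-gentle in fidelity is $\Theta(\Gamma/\gamma)$. If instead $\sigma$
must be within trace distance $1/3$ of $\rho^{\otimes n}$, the sample
complexity is $\Theta(\Gamma)$.
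\end{theorem}

Thus a dimension independent algorithm that is gentle in trace distance needs
$\Omega(m/\epsilon^2)$ copies. Up to a logarithm, this is the cost of using
fresh copies for each measurement. For long lists, the expression
$\log^2m\log d/\epsilon^4$ from \cite{BO21} turns out to be the true complexity
of gentle shadow tomography, in all three parameters.

The lower bounds are the main contribution. For a pure input $\psi$, we look at
the state of the apparatus on the event that a given set of copies comes back
intact. It is a function of both $\ket\psi$ and $\bra\psi$. Gentleness bounds
its derivative with respect to the bra. An integration by parts transfers the
bound to the ket, and the two derivatives together limit what the apparatus can
learn. The argument makes no assumption on how the algorithm works. In
particular, the algorithm may repair damaged copies or prepare new ones from
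what it has learned.

The algorithm behind the upper bounds is assembled from known parts: private
multiplicative weights \cite{HR10,AR19}, an exponential threshold test as in
\cite{BO21}, and noisy sample means as in \cite{Sin25}. The number of copies at
which it becomes accurate, $O(\sqrt\Gamma/\epsilon)$, is essentially that of
\cite{COPW26}, whose proofs also rest on an accounting of the damage. We claim
no novelty for that number. We include a short analysis because we need the
damage itself, with no extra logarithms.

Three points remain open. Below the crossover, the two sides of Theorem
\ref{thm-shadows} differ by a factor of up to $O(\log^2 2m)$. In the window
$R\ell\leq n<C\sqrt\Gamma/\epsilon$, which is empty unless
$R=O(\epsilon^{-4})$, our upper bound $O(\Gamma/n^2)$ is proved only for
commuting lists. Also, gentleness in shadows refers here to all POVM elements,
as does the guarantee in \cite{Sin25}. We do not treat the weaker requirement
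of protecting only the listed ones.

\paragraph{Other related works:}
Banaszek \cite{Ban01} found the tradeoff between estimation fidelity and
disturbance for one copy of a pure state. Banaszek and Devetak \cite{BD01}
studied it for several copies of a qubit. Butucea, Johannes and Stein
\cite{BJS25} prove lower bounds for gentle measurements made on each copy
separately. Our hard instance is a pure state analogue of the composed
instances used for private query release \cite{BUV14,LT25}. The estimation step
in Section \ref{sec-accuracy} is a variant of the van Trees inequality
\cite{GL95} and of the fingerprinting lemma \cite{DSSUV15}.

\section{Preliminaries}
\label{sec-prelim}

\paragraph{Quantum Information notation.}
All spaces are finite dimensional; see \cite{Wat18} for background. A POVM
element is an operator $M$ with $0\leq M\leq I$. We write $M_{(i)}$ for $M$
acting on copy $i$, and $\overline M\eqdef\frac1n\sum_iM_{(i)}$ for its
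\emph{sample mean}. The Pauli $Z$ operator is $\ketbra00-\ketbra11$. Fidelity
is $\Fid(\rho,\tau)=\norm{\sqrt\rho\sqrt\tau}_1^2$. It does not decrease under
partial trace, and it satisfies
\begin{equation}\label{eq-fvdg}
\tfrac12\norm{\rho-\tau}_1\leq\sqrt{1-\Fid(\rho,\tau)}.
\end{equation}
If $\rho$ is pure, then also $1-\Fid(\rho,\tau)\leq\frac12\norm{\rho-\tau}_1$.

\begin{definition}\label{def-alg}
An \emph{algorithm on $n$ copies} is an isometry
$V:(\mathbb C^d)^{\otimes n}\to(\mathbb C^d)^{\otimes n}\otimes\mathcal K$,
followed by a projective measurement $\{\Pi_y\}$ on $\mathcal K$ with outcomes
$y\in\mathbb R^m$. Both may depend on the list $M_1,\dots,M_m$. The returned
state is $\sigma=\Tr_{\mathcal K}[V\rho^{\otimes n}V^\dagger]$. The algorithm is
\begin{itemize}
\item \emph{$\epsilon$-accurate} if, for every $\rho$, we have
$\max_j|y_j-\E_\rho[M_j]|\leq\epsilon$ with probability at least $2/3$;
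\item \emph{$\alpha$-gentle in shadows} if
$|\Tr[\overline M\sigma]-\E_\rho[M]|\leq\alpha$ for every $\rho$ and every POVM
element $M$;
\item \emph{$\gamma$-gentle in fidelity} if
$\Fid(\sigma,\rho^{\otimes n})\geq1-\gamma$ for every $\rho$.
\end{itemize}
\end{definition}

Every quantum instrument with finitely many outcomes has this form, so
ancillas, randomness and adaptivity are all allowed. Our lower bounds use the
three conditions only for pure $\rho$.

\paragraph{Derivatives on $SU(2)$:}
Let $f$ be a smooth function on $SU(2)$ with values in a Hilbert space. For a
traceless skew-Hermitian matrix $A$, let
$\partial_Af(U)=\frac{d}{dx}f(Ue^{xA})|_{x=0}$. Extend $A\mapsto\partial_A$
complex linearly to all traceless $2\times2$ matrices. These operators obey the
product rule, and $[\partial_A,\partial_B]=\partial_{[A,B]}$. From the
definition,
\begin{equation}\label{eq-rules}
\partial_AU=UA,\qquad\partial_AU^\dagger=-AU^\dagger,\qquad
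\partial_A\langle f,g\rangle
=\langle f,\partial_Ag\rangle-\langle\partial_{A^\dagger}f,g\rangle .
\end{equation}
Integrals are taken against the Haar probability measure, whose invariance
gives $\int\partial_Af=0$. Put
\[
L^+\eqdef\partial_{\ketbra10},\qquad L^-\eqdef\partial_{\ketbra01},\qquad
L^0\eqdef\partial_Z.
\]
The following standard identity is the simplest case of the Bochner--Kodaira
formula.

\begin{lemma}\label{lem-bk}
$\int\norm{L^+f}^2=\int\norm{L^-f}^2+\int\langle f,L^0f\rangle$.
\end{lemma}
\begin{proof}
Integrating the last rule in \eqref{eq-rules} shows that $L^+$ and $L^-$ are
adjoint. The difference of the two squared norms is therefore
$\int\langle f,[L^-,L^+]f\rangle$, and $[\ketbra01,\ketbra10]=Z$.
\end{proof}

Write $\ket u=U\ket0$ and $\ket{u^\perp}=U\ket1$. Let $z=\bra uZ\ket u$ and
$\zeta=\bra uZ\ket{u^\perp}$. Then $|\zeta|^2=1-z^2$, and $z$ is uniform on
$[-1,1]$ when $U$ is Haar random. The first two rules in \eqref{eq-rules} give
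\begin{gather}
L^-\ket u=0,\qquad L^-\bra u=-\bra{u^\perp},\qquad
L^0\ket u=\ket u,\qquad L^0\bra u=-\bra u,\label{eq-du}\\
L^-z=-\overline\zeta,\qquad L^-\zeta=2z,\qquad L^0z=0.\label{eq-dz}
\end{gather}

\paragraph{Known algorithms:}
The next two results are used only for the upper bounds.

\begin{lemma}[Online learning {\cite[Theorem 1]{ACHKN18}}]\label{lem-online}
For $0<\xi<1$ there is a learner that maintains a hypothesis state $\hat\rho$
on $\mathbb C^d$ with the following guarantee. Suppose it is given pairs
$(M,o)$ one at a time, where $M$ is a POVM element, $o\in[0,1]$, and
$|o-\E_\rho[M]|\leq\xi/3$ for a fixed state $\rho$. Then the hypothesis held
just before a pair arrives has $|\E_{\hat\rho}[M]-\E_\rho[M]|>\xi$ for at most
$O(\log d/\xi^2)$ of the pairs.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.1]{GPSTW26}, \cite{JHL26}}]\label{lem-plain}
Every list of $m$ POVM elements, in any dimension, has an $\epsilon$-accurate
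algorithm on $O(\log^2(2m)/\epsilon^2)$ copies.
\end{lemma}

\section{The Lower Bound}
\label{sec-lower}

For the analysis, we run the algorithm on copies of a pure state $\psi$, and
then measure each returned register with
$\{\ketbra\psi\psi,\,I-\ketbra\psi\psi\}$. A copy is \emph{damaged} if it gives
the second outcome. Let $N$ be the number of damaged copies. Gentleness in
shadows, applied to $M=\ketbra\psi\psi$, gives $\E[N]\leq n\alpha$. Gentleness
in fidelity gives $\Pr[N\geq1]\leq\gamma$.

\subsection{Main Idea}

This subsection is informal. Let $\psi$ be a qubit, and consider
\[
f(\psi)=\left(\bra\psi^{\otimes n}\otimes I\right)V\ket\psi^{\otimes n}.
\]
This is the unnormalized state of the apparatus when no copy is damaged. If the
algorithm is accurate and gentle in fidelity, then measuring $f(\psi)$ reveals
a coordinate of $\psi$ to within $\epsilon$. So $f$ must have a derivative of
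size about $1/\epsilon$.

Differentiating the bra replaces one of its $n$ factors by $\bra{\psi^\perp}$.
This picks out the branch in which exactly one copy is damaged, so the squared
norm of the result is at most $n\gamma$. We have no such pointwise bound for
the ket, because its derivative passes through the unknown isometry $V$.
However, $f$ does not depend on the global phase of $\psi$. Lemma \ref{lem-bk}
then says that the two derivatives have the same mean square. We get
$n\gamma\gtrsim1/\epsilon^2$.

Now suppose the state has $T$ independent parameters. Different parameters
damage a copy in orthogonal directions, so the same budget $n\gamma$ must pay
for all $T$ derivatives. This is why the bound is linear in $T$.

For gentleness in shadows, we must also keep the branches with $N>0$. Such a
branch has $N$ more kets than bras. It therefore depends on the global phase,
and the last term in Lemma \ref{lem-bk} contributes $N$ for each parameter. The
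budget becomes about $(n+T)\E[N]$. Its two terms give the two cases of Theorem
\ref{thm-shadows}.

\subsection{The hard instance}
\label{sec-instance}

Fix positive integers $r,b,t$, where $t$ is a power of 2, and let
$T\eqdef rbt$. For each of the $T$ indices
$\nu=(k,x,j)\in[b]\times[t]\times[r]$, draw an independent Haar random
$U_\nu\in SU(2)$. We write $U$ for the whole collection, and
$u_\nu,z_\nu,\zeta_\nu,L^\pm_\nu,L^0_\nu$ for the objects of Section
\ref{sec-prelim} attached to $U_\nu$. The unknown state is
\[
\ket\psi=\frac1{\sqrt{bt}}\sum_{k\in[b],\,x\in[t]}
\ket{k,x}\otimes\ket{u_{k,x,1}}\otimes\dots\otimes\ket{u_{k,x,r}}.
\]
It has dimension $bt2^r$, and we may embed it in any larger $\mathbb C^d$.

Let $(h_{a,x})$ be a $t\times t$ Hadamard matrix. For $j\in[r]$, $a\in[t]$ and
$s\in\{\pm1\}^b$ with $s_1=1$, define
\[
M_{j,a,s}=\sum_{k,x}\ketbra{k,x}{k,x}\otimes\frac{I+s_kh_{a,x}Z_j}{2},
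\]
where $Z_j$ acts on qubit $j$. These are $rt2^{b-1}$ diagonal projectors. Let
$H$ be the orthogonal map on $\mathbb R^T$ given by
$(Hz)_{k,a,j}=t^{-1/2}\sum_xh_{a,x}z_{k,x,j}$. The shadows depend only on the
vector $z\in[-1,1]^T$:
\begin{equation}\label{eq-shadows}
\E_\psi[M_{j,a,s}]=\frac12+\frac1{2b\sqrt t}\sum_ks_k(Hz)_{k,a,j}.
\end{equation}
Say that an outcome $y$ is \emph{correct for $z$} if it is within $\epsilon$ of
all these values.

\begin{lemma}\label{lem-decode}
For every outcome $y$ there is a vector $\hat z_y$ such that
$\norm{H(z-\hat z_y)}_1\leq4\epsilon\sqrt t\,T$ whenever $y$ is correct for $z$.
\end{lemma}
\begin{proof}
Let $\hat z_y$ be any vector for which $y$ is correct, or $0$ if there is none.
If $y$ is correct for $z$, then the values \eqref{eq-shadows} at $z$ and at
$\hat z_y$ differ by at most $2\epsilon$. For fixed $a$ and $j$, maximizing
over $s$ gives $\sum_k|(H(z-\hat z_y))_{k,a,j}|\leq4\epsilon b\sqrt t$. Now sum
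over $a$ and $j$.
\end{proof}

\subsection{Gentleness bounds the derivatives}

Fix an algorithm, and let $Q=I-\ketbra\psi\psi$. For $S\subseteq[n]$, define
\[
f_S(U)\eqdef\Big(\bigotimes_{i\notin S}\bra\psi_i\otimes
\bigotimes_{i\in S}Q_i\otimes I_{\mathcal K}\Big)V\ket\psi^{\otimes n}.
\]
This is a smooth function with values in the fixed space
$(\mathbb C^d)^{\otimes S}\otimes\mathcal K$. Given $U$, the probability that
the outcome is $y$ and the set of damaged copies is $S$ equals
$\norm{\Pi_yf_S}^2$. For an integer $K\geq0$, let
\[
F\eqdef\bigoplus_{|S|\leq K}f_S,\qquad
\Delta_K(U)\eqdef\E\left[N\cdot\one[N\leq K+1]\,\middle|\,U\right],\qquad
\Delta_K\eqdef\int\Delta_K(U).
\]
Thus $\norm{\Pi_yF}^2=\Pr[y\text{ and }N\leq K\mid U]$. The cutoff $K$ lets us
handle algorithms that occasionally destroy all their copies.

\begin{lemma}\label{lem-deriv}
At every $U$,
\[
\sum_\nu\norm{L^-_\nu F}^2\leq\frac{n+1}{bt}\,\Delta_K(U)
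\qquad\text{and}\qquad
0\leq\sum_\nu\langle F,L^0_\nu F\rangle\leq r\,\Delta_K(U).
\]
\end{lemma}
\begin{proof}
For $\nu=(k,x,j)$, let $\ket{\psi_\nu}$ be the vector
$\ket{k,x}\otimes\ket{u_{k,x,1}}\otimes\dots\otimes\ket{u_{k,x,r}}$ with
$u_\nu$ replaced by $u_\nu^\perp$. These $T$ vectors are orthonormal, and they
are orthogonal to $\psi$. By \eqref{eq-du},
\[
L^-_\nu\ket\psi=0,\qquad
L^-_\nu\bra\psi=-\frac{\bra{\psi_\nu}}{\sqrt{bt}},\qquad
L^-_\nu Q=\frac{\ketbra{\psi}{\psi_\nu}}{\sqrt{bt}}.
\]
In particular, $L^-_\nu$ annihilates $V\ket\psi^{\otimes n}$. Using the product
rule and $\bra{\psi_\nu}Q=\bra{\psi_\nu}$, we get
\[
\sqrt{bt}\,L^-_\nu f_S=-\sum_{i\notin S}\bra{\psi_\nu}_i\,f_{S\cup\{i\}}
+\sum_{i\in S}\big(\ketbra\psi{\psi_\nu}\big)_i\,f_S.
\]
The first sum is orthogonal to $\psi$ in every register of $S$. Term $i$ of the
second sum has $\psi$ in register $i$, and is orthogonal to $\psi$ in the other
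registers of $S$. These $|S|+1$ vectors are therefore mutually orthogonal.
Apply Cauchy--Schwarz to the first sum, and then Bessel's inequality to the sum
over $\nu$:
\[
bt\sum_\nu\norm{L^-_\nu f_S}^2
\leq n\sum_{i\notin S}\norm{f_{S\cup\{i\}}}^2+|S|\norm{f_S}^2.
\]
Now sum over $|S|\leq K$. Only sets $S'$ of size at most $K+1$ appear on the
right, and $\norm{f_{S'}}^2$ has total coefficient at most $(n+1)|S'|$. This
proves the first claim.

For the second, \eqref{eq-du} shows that $\sum_\nu L^0_\nu$ multiplies
$\ket\psi$ by $r$, multiplies $\bra\psi$ by $-r$, and annihilates $Q$. Hence
$\sum_\nu L^0_\nu f_S=r|S|f_S$, and
$\sum_\nu\langle F,L^0_\nu F\rangle=r\sum_{|S|\leq K}|S|\norm{f_S}^2$.
\end{proof}

For any smooth function $G$ of $U$, define
$\cE_\pm(G)\eqdef\sum_\nu\int\norm{L^\pm_\nu G}^2$. Apply Lemma \ref{lem-bk} in
each variable $U_\nu$, and use Lemma \ref{lem-deriv} and $r=T/(bt)$. This gives
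\begin{equation}\label{eq-energy}
\cE_-(F)\leq\cE_+(F)\leq\frac{n+1+T}{bt}\,\Delta_K.
\end{equation}

\subsection{Accuracy needs large derivatives}
\label{sec-accuracy}

\begin{lemma}\label{lem-parts}
Let $G$ be a smooth function of $U$ with values in the same space as $F$, and
let $q_y=\norm{\Pi_yG}^2$. For each $y$, let
$W_y:\mathbb R^T\to\mathbb R^T$ be a continuously differentiable function of
$z$. Then
\begin{multline*}
\sum_y\int q_y\sum_\nu
\left((1-z_\nu^2)\frac{\partial W_{y,\nu}}{\partial z_\nu}
-2z_\nu W_{y,\nu}\right)\\
\leq\Big(\sum_y\int q_y\norm{W_y}_2^2\Big)^{1/2}
\left(\sqrt{\cE_-(G)}+\sqrt{\cE_+(G)}\right).
\end{multline*}
\end{lemma}
\begin{proof}
By \eqref{eq-dz}, the expression in parentheses on the left equals
$-L^-_\nu(\zeta_\nu W_{y,\nu})$. Integrating by parts, the left side becomes
$\sum_{y,\nu}\int\zeta_\nu W_{y,\nu}\,L^-_\nu q_y$. By \eqref{eq-rules},
\[
|L^-_\nu q_y|\leq\sqrt{q_y}
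\left(\norm{\Pi_yL^-_\nu G}+\norm{\Pi_yL^+_\nu G}\right).
\]
Since $|\zeta_\nu|\leq1$, Cauchy--Schwarz over $y$, $\nu$ and $U$ gives the
claim.
\end{proof}

We now fix $\epsilon_0\eqdef1/(108\cdot216)$. No attempt is made to optimize
this constant.

\begin{lemma}\label{lem-accuracy}
Suppose $\epsilon\sqrt t\leq\epsilon_0$. Let $\mathcal G$ be the event that $y$
is correct for $z$ and $N\leq K$. If $\Pr[\mathcal G]\geq1/3$, then
$\cE_+(F)\geq\epsilon_0^2T/(\epsilon^2t)$.
\end{lemma}
\begin{proof}
Let $\eta=216\,\epsilon\sqrt t\leq1/108$, and let
$\phi(v)=\eta\tanh(v/\eta)$. Then $|\phi|\leq\eta$, $0\leq\phi'\leq1$ and
$1-\phi'(v)\leq|v|/\eta$. Applying $\phi$ coordinatewise, define
\[
W_y(z)=H^{\top}\phi\big(H(z-\hat z_y)\big).
\]
We have $\norm{W_y}_2\leq\eta\sqrt T$, and so
$|\sum_\nu2z_\nu W_{y,\nu}|\leq2\eta T\leq T/54$. For $\nu=(k,x,j)$,
\[
\frac{\partial W_{y,\nu}}{\partial z_\nu}
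=\frac1t\sum_a\phi'\big((H(z-\hat z_y))_{k,a,j}\big)\in[0,1].
\]
If $y$ is correct for $z$, Lemma \ref{lem-decode} gives
\[
\sum_\nu\left(1-\frac{\partial W_{y,\nu}}{\partial z_\nu}\right)
\leq\frac{\norm{H(z-\hat z_y)}_1}{\eta}\leq\frac T{54}.
\]
So the sum $\sum_\nu(1-z_\nu^2)\,\partial W_{y,\nu}/\partial z_\nu$ is always
nonnegative, and on $\mathcal G$ it is at least $\sum_\nu(1-z_\nu^2)-T/54$.

Next, $1-z_\nu^2\geq1-|z_\nu|$, and the latter is uniform on $[0,1]$. Since
$\Pr[\mathcal G]\geq1/3$,
\[
\E\left[(1-z_\nu^2)\one_{\mathcal G}\right]\geq\int_0^{1/3}v\,dv=\frac1{18}.
\]
Now apply Lemma \ref{lem-parts} with $G=F$. Its left side is an expectation
over the event $N\leq K$, and is at least $T/18-T/54-T/54=T/54$. By
\eqref{eq-energy}, its right side is at most $2\eta\sqrt{T\,\cE_+(F)}$. Hence
$\cE_+(F)\geq T/(108\eta)^2$, as claimed.
\end{proof}

\subsection{Putting the bounds together}

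Comparing Lemma \ref{lem-accuracy} with \eqref{eq-energy} gives the basic
tradeoff.

\begin{theorem}\label{thm-core}
Suppose $\epsilon\sqrt t\leq\epsilon_0$. Run any algorithm on $n$ copies of the
random state of Section \ref{sec-instance}. If with probability at least $1/3$
the outcome is correct and $N\leq K$, then
\[
\Delta_K\geq\frac{\epsilon_0^2}{\epsilon^2}\cdot\frac{Tb}{n+1+T}.
\]
\end{theorem}

It remains to choose $r$, $b$ and $t$.

\begin{lemma}\label{lem-choice}
Let $\epsilon\leq\epsilon_0$, $d\geq(\epsilon^{-2}\log2m)^2$ and
$1\leq P\leq R$. There is an instance with at most $m$ projectors, dimension at
most $d$, $\epsilon\sqrt t\leq\epsilon_0$, $rt=\Theta(P)$ and
$b=\lfloor\log(2m/P)\rfloor$.
\end{lemma}
\begin{proof}
Let $t_0$ be the largest power of 2 that is at most $\epsilon_0^2/\epsilon^2$,
and let $r_0=\lfloor\frac12\log d\rfloor\geq1$. Then
$t_0r_0=\Omega(\epsilon^{-2}\log d)$, so $P'\eqdef\min\{P,t_0r_0\}$ is
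$\Theta(P)$. Let $t$ be the largest power of 2 that is at most
$\min\{t_0,P'\}$, and let $r=\lfloor P'/t\rfloor$. Then $P'/2\leq rt\leq P'$.
If $t=t_0$ then $r\leq r_0$, and otherwise $r=1$. The number of projectors is
$rt2^{b-1}\leq P\cdot(m/P)=m$. The dimension is
$bt2^r\leq\epsilon^{-2}\log(2m)\sqrt d\leq d$.
\end{proof}

We repeat a projector if necessary, so that the list has length exactly $m$.
Define
\[
D(n)\eqdef\begin{cases}\Gamma/n&\text{if }n\geq R\ell,\\
\epsilon^{-2}\log(2m/n)&\text{if }n<R\ell.\end{cases}
\]
For the instance of Lemma \ref{lem-choice} with $P=\min\{R,n\}$, the conclusion
of Theorem \ref{thm-core} reads
\begin{equation}\label{eq-D}
\Delta_K=\Omega\left(\frac1{\epsilon^2}
\min\left\{\frac Pn\log^2\frac{2m}P,\ \log\frac{2m}P\right\}\right)
=\Omega(D(n)).
\end{equation}
Indeed, the minimum equals $R\ell^2/n$ if $n\geq R\ell$. It equals
$\ell\geq\log(2m/n)$ if $R\leq n<R\ell$, and it equals $\log(2m/n)$ if $n<R$.

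\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-shadows}]
Take $K=n$. An $\epsilon$-accurate algorithm meets the hypothesis of Theorem
\ref{thm-core}, and $\Delta_n=\E[N]\leq n\alpha$. By \eqref{eq-D},
$\alpha=\Omega(D(n)/n)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-fidelity}]
Take $P=R$ and $K=0$. The outcome is correct and $N=0$ with probability at
least $2/3-\gamma\geq1/3$. Also, $\Delta_0=\Pr[N=1]\leq\gamma$. Theorem
\ref{thm-core} gives
\[
\gamma(n+1)+\gamma T\geq\frac{\epsilon_0^2}{\epsilon^2}\,Tb.
\]
The right side is at least $T$, so $\gamma T$ is at most a third of it.
Therefore $\gamma(n+1)=\Omega(rtb^2/\epsilon^2)=\Omega(\Gamma)$. For pure
inputs, trace distance at most $1/3$ implies fidelity at least $2/3$, which
gives the second statement.
\end{proof}

Other values of $K$ cover algorithms that may use up some copies and must
return the rest.

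\begin{corollary}\label{cor-consume}
Let $\epsilon$, $d$ and the list be as in Theorem \ref{thm-shadows}. Suppose an
$\epsilon$-accurate algorithm takes $n$ copies and, for every $\rho$, returns
$n-K$ registers whose state has fidelity at least $2/3$ with
$\rho^{\otimes(n-K)}$. Then $K+1=\Omega(D(n))$.
\end{corollary}
\begin{proof}
Pad the output with $K$ arbitrary registers. Then $\Pr[N\leq K]\geq2/3$, so
\eqref{eq-D} applies. Finally, $\Delta_K\leq K+1$.
\end{proof}

For example, in large dimension an algorithm that is lent $m^{0.99}$ copies
still uses up $\Omega(\log m/\epsilon^2)$ of them, once $m$ is large.

\section{The Algorithm}
\label{sec-alg}

In this section, $d\geq2$ and $\epsilon\leq1$ are arbitrary. For the analysis,
each copy of $\rho$ is half of a pure state $\psi$ whose other half is a
reference register. The algorithm never touches the reference registers.

\subsection{The cost of one step}

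A \emph{step} consists of a POVM element $M$ and finitely many Lipschitz
functions $g_o:[0,1]\to\mathbb R$ with $\sum_og_o^2=1$. It measures the $n$
copies with Kraus operators $g_o(\overline M)$. Let $w$ be a function such
that, for every $x$,
\[
\sum_og_o'(x')^2\leq w(x)\qquad
\text{for almost all }x'\in[0,1]\text{ with }|x'-x|\leq1/n.
\]
The \emph{cost} of the step on a state $\tau$ is
$\Tr[w(\overline M)\tau]/(4n^2)$.

\begin{lemma}\label{lem-step}
Let $A$ be a POVM element on one copy together with its reference register. On
any state, and averaged over the outcome, a step changes the expected value of
$\overline A$ by at most its cost.
\end{lemma}
\begin{proof}
It is enough to treat one term $A_{(i)}$. Write $G_o=g_o(\overline M)$. Since
$\sum_oG_o^2=I$,
\[
\sum_oG_oA_{(i)}G_o-A_{(i)}
=-\frac12\sum_o\left[G_o,\left[G_o,A_{(i)}-\tfrac12I\right]\right].
\]
The operator $\overline M-M_{(i)}/n$ commutes with $A_{(i)}$ and with
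$\overline M$, so we may restrict to one of its eigenspaces. There the spectrum
of $\overline M$ lies in an interval $J\subseteq[0,1]$ of length $1/n$. The
spectrum of $G_o$ then has diameter at most $\omega_o\eqdef\int_J|g_o'|$, so
$\norm{[G_o,X]}\leq\omega_o\norm X$ for every $X$. Thus the displayed operator
has norm at most
\[
\frac14\sum_o\omega_o^2\leq\frac1{4n}\int_J\sum_o(g_o')^2
\leq\frac{\min_{x\in J}w(x)}{4n^2}
\]
on this eigenspace. It therefore lies between $-w(\overline M)/(4n^2)$ and
$w(\overline M)/(4n^2)$.
\end{proof}

Call an outcome $o$ \emph{$\xi$-misleading} if the set $\{x:g_o(x)\neq0\}$ lies
entirely above $\E_\rho[M]+\xi$, or entirely below $\E_\rho[M]-\xi$.

\begin{lemma}\label{lem-sum}
Suppose an algorithm makes a bounded number of adaptively chosen steps, with
expected total cost at most $\beta$ on every input $\rho^{\otimes n}$. Then it
is $\beta$-gentle in shadows and $n\beta$-gentle in fidelity. Moreover, the
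probability that some outcome is $\xi$-misleading is at most $\beta/\xi^2$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem-step} at each step, conditioned on the earlier outcomes.
The expected value of any $\overline A$ changes by at most $\beta$ in total,
which is the first claim. Now take $A=I-\ketbra\psi\psi$, whose expected value
starts at $0$. We get $\Pr[N\geq1]\leq\E[N]\leq n\beta$. Tracing out the
reference registers gives the second claim.

For the last claim, stop the process just after the first $\xi$-misleading
outcome. Costs are nonnegative, so the expected value of $\overline A$ at the
end is still at most $\beta$. After a misleading outcome, the expected value of
$\overline M$ differs from $\E_\rho[M]$ by at least $\xi$. A uniformly random
copy is then at trace distance at least $\xi$ from $\psi$. By \eqref{eq-fvdg},
the conditional expected value of $\overline A$ is at least $\xi^2$. Markov's
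inequality finishes the proof.
\end{proof}

\subsection{Estimation for $m$ POVM elements}

We use two kinds of steps, with parameters $\kappa>0$ and $0<\lambda\leq n$.

\paragraph{Reading $M$:} The outcomes are the multiples $o$ of $\kappa$, and
\[
g_o(x)=\cos\left(\frac{\pi(x-o)}{2\kappa}\right)\one[|x-o|<\kappa].
\]
Between two neighbouring multiples, the two nonzero functions are the cosine
and sine of one angle. So we may take $w=(\pi/2\kappa)^2$, and the cost is
$\pi^2/(16\kappa^2n^2)$.

\paragraph{Testing a guess $\mu$ for $M$:} There are two outcomes, with
$g_{\mathrm{flag}}=\sin\vartheta$ and $g_{\mathrm{pass}}=\cos\vartheta$, where
\[
\vartheta(x)=\frac\pi2\min\left\{1,e^{\lambda(|x-\mu|-10\kappa)}\right\}.
\]
The function $\ln\vartheta$ is $\lambda$-Lipschitz, and
$\vartheta\leq\frac\pi2\sin\vartheta$. For $|x'-x|\leq1/n$, this gives
\[
\vartheta'(x')^2\leq e^2\lambda^2\vartheta(x)^2
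\leq20\lambda^2g_{\mathrm{flag}}(x)^2.
\]
We take the right side as $w(x)$. The cost is then $5\lambda^2/n^2$ times the
probability of a flag.

\medskip
Set $\kappa=1/\lceil11/\epsilon\rceil$ and $\lambda=\ell/\kappa$. Let
$B=O(\log d/\epsilon^2)$ be the bound of Lemma \ref{lem-online} for
$\xi=6\kappa$.

\begin{algorithm}
\caption{Gentle shadow tomography}\label{alg}
\begin{algorithmic}[1]
\STATE Start the learner of Lemma \ref{lem-online} with $\xi=6\kappa$
\FOR{$j=1$ to $m$}
\STATE $\mu\gets\E_{\hat\rho}[M_j]$. Test the guess $\mu$ for $M_j$
\IF{the test passes}
\STATE Output $y_j=\mu$
\ELSE
\STATE Read $M_j$, obtaining $o$. Output $y_j=o$
\STATE If $|o-\mu|>8\kappa$, give the pair $(M_j,o)$ to the learner
\STATE If more than $B$ pairs have been given, output $0$ for the remaining
$j$ and halt
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-upper}
If $n\geq C\sqrt\Gamma/\epsilon$, then Algorithm \ref{alg} is
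$\epsilon$-accurate, $O(\Gamma/n^2)$-gentle in shadows, and
$O(\Gamma/n)$-gentle in fidelity.
\end{theorem}
\begin{proof}
The assumption implies $n\geq\lambda$. We first count the flags. At most
$\min\{m,B+1\}=O(R)$ of them lead to a pair being given to the learner. Any
other flag is followed by a reading with $|o-\mu|\leq8\kappa$. The POVM element
for this event is the function
$g_{\mathrm{flag}}^2\sum_{o:|o-\mu|\leq8\kappa}g_o^2$ applied to
$\overline{M_j}$. This function vanishes unless $|x-\mu|\leq9\kappa$, so it is
at most $\frac{\pi^2}4e^{-2\lambda\kappa}\leq2R/m$ everywhere. The expected
number of these flags is therefore at most $2R$.

So the expected total cost is at most
\[
\beta=O(R)\cdot\frac{5\lambda^2+\pi^2/(16\kappa^2)}{n^2}
=O\left(\frac\Gamma{n^2}\right),
\]
and Lemma \ref{lem-sum} gives both gentleness claims. It also bounds the
probability of a $\kappa$-misleading outcome by $\beta/\kappa^2$, which is at
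most $1/3$ for large $C$.

Suppose no outcome is $\kappa$-misleading. Then every reading is within
$2\kappa$ of the true value. Since $g_{\mathrm{pass}}$ vanishes for
$|x-\mu|\geq10\kappa$, every guess that passes is within $11\kappa\leq\epsilon$
of the true value. Each pair given to the learner meets the hypothesis of Lemma
\ref{lem-online}, and arrives when the learner is wrong by more than $6\kappa$.
There are thus at most $B$ pairs, the algorithm does not halt early, and all
its outputs are within $\epsilon$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm-shadows} and
\ref{thm-fidelity}]
The first upper bound in Theorem \ref{thm-shadows} is Theorem \ref{thm-upper}.
For the second, run the algorithm of Lemma \ref{lem-plain} on
$n_0=O(\log^2(2m)/\epsilon^2)$ of the copies and leave the others alone. This
is $(n_0/n)$-gentle in shadows.

For Theorem \ref{thm-fidelity}, note that $\Gamma\geq\epsilon^{-2}$, and hence
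$\Gamma\geq\sqrt\Gamma/\epsilon$. So Theorem \ref{thm-upper} applies when $n$
is a large constant times $\Gamma/\gamma$. Taking $\gamma=1/9$ and using
\eqref{eq-fvdg} gives the statement about trace distance.
\end{proof}

\subsection{Other properties}

\paragraph{Conditioning on the outcome:}
Aaronson and Rothblum ask for gentleness conditioned on the outcome. Fidelity
with the pure state $\psi^{\otimes n}$ is linear in the other state, so the
expected infidelity of the conditional state is also $O(\Gamma/n)$. By Markov's
inequality and \eqref{eq-fvdg}, the conditional state is within trace distance
$\xi$ of the input except with probability $O(\Gamma/(n\xi^2))$. Conversely, a
conditional guarantee implies the averaged one, by convexity. So the complexity
is still $\Theta(\Gamma)$ if we require, say, trace distance $1/6$ with
probability $5/6$.

\paragraph{Commuting lists:}
If the $M_j$ commute, we may assume that all the sample means are measured at
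the start, since this does not change the distribution of the outcomes. By
Hoeffding's inequality, once $n\geq C\log(2m)/\epsilon^2$ they are all within
$\kappa$ of their expected values with probability $2/3$. In that case no
outcome is $\kappa$-misleading. So for commuting lists, the first lower bound
in Theorem \ref{thm-shadows} is tight for all
$n\geq\max\{R\ell,\,C\log(2m)/\epsilon^2\}$.

\begin{thebibliography}{99}
\bibitem{Aar18} S.~Aaronson. Shadow tomography of quantum states. In
\emph{STOC}, 2018.
\bibitem{ACHKN18} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online
learning of quantum states. In \emph{NeurIPS}, 2018.
\bibitem{AR19} S.~Aaronson and G.~N. Rothblum. Gentle measurement of quantum
states and differential privacy. In \emph{STOC}, 2019.
\bibitem{BO21} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis.
In \emph{STOC}, 2021.
\bibitem{Ban01} K.~Banaszek. Fidelity balance in quantum operations.
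\emph{Physical Review Letters}, 86:1366, 2001.
\bibitem{BD01} K.~Banaszek and I.~Devetak. Fidelity trade-off for finite
ensembles of identically prepared qubits. \emph{Physical Review A}, 64:052307,
2001.
\bibitem{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the
price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{BJS25} C.~Butucea, J.~Johannes, and H.~Stein. Sample-optimal learning
of quantum states using gentle measurements. Preprint, 2025.
\bibitem{COPW26} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online
shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem{GL95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
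\bibitem{GPSTW26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright.
Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{HR10} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism
for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem{JHL26} F.~G. Jeronimo, Q.~Huang, and L.~Liu. Dimension-free
polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{Li26} D.~Li. The one and the many: polynomial-time shadow tomography.
arXiv:2612.32995, 2026.
\bibitem{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry:
improved lower bounds for private query release and adaptive data analysis. In
\emph{STOC}, 2025.
\bibitem{Sin25} P.~Sinha. Dimension independent and computationally efficient
shadow tomography. In \emph{STOC}, 2025. Preprint, November 2024.
\bibitem{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge
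University Press, 2018.
\end{thebibliography}

\appendix
\section{The leading constant}
\label{sec-constant}

In \cite{Sin25}, the uncertainty principle is used to motivate Gaussian noise.
We show that, in the limit below, the same sequential algorithm with the cosine
noise of Section \ref{sec-alg} is optimal among all algorithms, up to a factor
$1+o(1)$. The cosine window itself is familiar from optimal phase estimation.

Consider algorithms with error $\epsilon$ and failure probability $\delta$, in
place of $1/3$. Let $\alpha^*(n,m,\epsilon,\delta)$ be the infimum of those
$\alpha$ for which every list of $m$ POVM elements, in every dimension, has
such an algorithm on $n$ copies that is $\alpha$-gentle in shadows.

\begin{theorem}\label{thm-constant}
Along any sequence of parameters for which $\epsilon$, $\delta$, $m/n$ and
$m/(\delta n^2\epsilon^4)$ all tend to $0$,
\[
\alpha^*(n,m,\epsilon,\delta)
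=(1+o(1))\,\frac{\pi^2}{16}\cdot\frac m{n^2\epsilon^2}.
\]
\end{theorem}
\begin{proof}
Fix $\theta\in(0,1)$. We write $C_\theta$ for constants that depend only on
$\theta$.

For the upper bound, read every $M_j$ with $\kappa=(1-\theta)\epsilon$, and
make no tests. The total cost is $\beta=\pi^2m/(16\kappa^2n^2)$. A reading that
is wrong by more than $\epsilon$ is $\theta\epsilon$-misleading. By Lemma
\ref{lem-sum}, the failure probability is at most $\beta/(\theta\epsilon)^2$,
which is eventually below $\delta$. From then on, $\alpha^*\leq\beta$.

For the lower bound, use the instance with $b=t=1$ and $r=T=m$, and take $K=n$.
Then $\norm F=1$ and $\Delta_K(U)\leq n\alpha$ at every $U$. Choose a smooth
real function $\chi_0$ supported in $[-\theta,\theta]$ with
$\frac12\int_{-1}^1\chi_0^2=1$. Let $\chi=\prod_j\chi_0(z_j)$ and $G=\chi F$.
Then $q_y=\norm{\Pi_yG}^2$ is the joint density of $(U,y)$ when $U$ is drawn
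with density $\chi^2$. Expectations below refer to this distribution.

The product rule and Lemma \ref{lem-deriv} give
$\sqrt{\cE_-(G)}\leq\sqrt{(n+1)n\alpha}+C_\theta\sqrt m$. Since
$L^0_j\chi=0$, Lemmas \ref{lem-bk} and \ref{lem-deriv} give
$0\leq\cE_+(G)-\cE_-(G)\leq mn\alpha$. Hence
\begin{equation}\label{eq-app}
\sqrt{\cE_-(G)}\leq\sqrt{\cE_+(G)}
\leq\sqrt{(n+1+m)n\alpha}+C_\theta\sqrt m.
\end{equation}

Let $c=(1-\theta)\pi/(4\epsilon)$, and let $\phi(v)=c\tan(cv)$ for
$|v|\leq2\epsilon$. On this interval, $\phi'-\phi^2=c^2$. Extend $\phi$ to a
nondecreasing, continuously differentiable function on $\mathbb R$ with
$|\phi|\leq C_\theta/\epsilon$. Put $v_j=z_j-(2y_j-1)$, so that
$|v_j|\leq2\epsilon$ with probability at least $1-\delta$.

Apply Lemma \ref{lem-parts} with $W_{y,j}=\phi(v_j)$. On the support of $\chi$
we have $1-z_j^2\geq a\eqdef1-\theta^2$, and so
\[
\sum_j\E\big[a\phi'(v_j)-2|\phi(v_j)|\big]
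\leq2\Big(\cE_+(G)\sum_j\E[\phi(v_j)^2]\Big)^{1/2}
\leq a\sum_j\E[\phi(v_j)^2]+\frac{\cE_+(G)}a.
\]
Rearranging,
\[
\cE_+(G)\geq m\left(a^2(1-\delta)c^2-\frac{C_\theta\delta}{\epsilon^2}
-\frac{C_\theta}\epsilon\right)
=\big(a^2(1-\theta)^2-o(1)\big)\frac{\pi^2m}{16\epsilon^2}.
\]
Combining this with \eqref{eq-app}, and using $\epsilon\to0$ and $m/n\to0$, we
get
\[
\alpha\geq\big(a^2(1-\theta)^2-o(1)\big)\frac{\pi^2m}{16n^2\epsilon^2}.
\]
Letting $\theta\to0$ in the two bounds completes the proof.
\end{proof}

\end{document}
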